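# Which Finite-Template Markov Networks Can Graph Neural Networks Solve Exactly?

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) are used to parametrize posteriors in Markov logic, although ordinary message passing is known to be too weak for some models. We ask which models can be solved exactly at some higher order, measured by Weisfeiler–Leman dimension. We answer this for every finite template: a finite label set with finitely many nonnegative potentials, placed on arbitrary factor graphs. This covers Markov Logic Networks with closed-world evidence, unary query predicates and guarded soft or hard rules. It also covers all nonnegatively weighted counting constraint satisfaction problems over finite languages.

If summing out variables always leaves a pairwise distribution, then order two determines the partition function and the posterior of every entity. These posteriors uniquely maximize an explicit concave objective. For every other template, both tasks require order linear in the size of the factor graph. The lower bound is unconditional. The criterion is decidable for rational weights, and it excludes some templates with polynomial-time inference.

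## 1 Introduction

A Markov Logic Network (MLN) [24] turns a few weighted rules into a graphical model over any knowledge base. The rules stay fixed while the knowledge base varies. It is therefore attractive to train one GNN that reads the knowledge base and returns the posteriors [26, 27].

However, a GNN gives equal outputs to entities that it cannot distinguish. Zhang et al. [27] showed that facts about such entities can have different posteriors, and they added tunable embeddings to compensate. Their general argument builds a new formula for each knowledge base, and their fixed-rule counterexamples concern ordinary message passing. This leaves a basic question: *for a given set of rules, would a more expressive GNN suffice, and how expressive must it be?*

In this paper, we answer the question for exact inference in finite templates. Call a template **pairwise-closed** if every marginal of every model it generates is a product of functions of at most two variables. We prove that

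1. for a pairwise-closed template, order two suffices;
2. for any other template, order $\Omega(n)$ is necessary on factor graphs with at most $n$ nodes.

Order $n$ always suffices. Thus no template requires order three, $\log n$ or $\sqrt n$ without requiring linear order. The friends-and-smokers rule of [27], with friendship fully observed, is on the hard side for every nonzero weight. For this rule, no fixed order can even tell a posterior near 0 from one near 1.

The latent variables in a template are labels of entities. MLNs with latent relations, which [27] also considers, are outside the classification.

**Related work.** The connection between GNNs and the Weisfeiler–Leman (WL) hierarchy is established in [21, 23, 25]. The closest classifications concern two other tasks on finite templates. *Satisfiability* is determined by bounded-dimensional WL exactly when local consistency decides it [1, 5], and the consistency hierarchy collapses [4]. For finite-valued *optimization*, Dawar and Wang [11] proved a definability dichotomy. We give the counterpart for *counting and marginal inference*, which to our knowledge was not known. Earlier WL lower bounds for counting treat the permanent [12] and homomorphism counts from patterns into the input [10].

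The computational complexity of our partition functions was classified by Bulatov [7], Dyer and Richerby [14], and Cai, Chen and Lu [8]. We use the balance condition of [8, 14]. Complexity dichotomies for related logical models appear in [16, 19]. These results do not determine WL dimension.

Our lower bound uses the Cai–Fürer–Immerman construction [9], in a form for abelian groups as in [1], with a parity computation similar to that in [12]. Our upper bound draws on majority operations [2, 18], conditional entropy decompositions [15], and the averaging argument of lifted variational inference [6, 22].

## 2 Knowledge Bases and Templates

**Template.** A template consists of

- a finite label set $D$;
- finitely many potentials $f_r:D^{d_r}\to\mathbb R_{\ge0}$ with $d_r\ge2$, one for each relation $r$;
- a finite set $\Lambda$ of local weights $\lambda:D\to\mathbb R_{\ge0}$.

We require one local weight $\lambda_0$ to be strictly positive, and the supports of the local weights to be closed under nonempty intersection.

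**Knowledge base.** A knowledge base $\mathcal K$ has finitely many entities and a finite list of facts $r(c_1,\dots,c_{d_r})$. Each entity $c$ carries a local weight $\lambda_c$. This is either a member of $\Lambda$ or, if $c$ is *observed* to have label $a$, the point mass $\delta_a$. A labeling $x$ has weight

$$W(x)=\prod_c\lambda_c(x_c)\prod_{r(c_1,\dots,c_d)\in\mathcal K}f_r(x_{c_1},\dots,x_{c_d}).$$

The partition function is $Z(\mathcal K)=\sum_xW(x)$. If it is positive, $\mathcal K$ is *feasible* and its posterior is $\mu=W/Z$.

As in [27], we view $\mathcal K$ as a factor graph with one node per entity and one per fact. Nodes are typed by local weight or relation, and edges by argument position. We permit repeated arguments and repeated facts. Our lower bounds use no repeated facts, so forbidding them does not change the classification.

**Markov Logic Networks.** Suppose that the evidence predicates are fully observed and the query predicates are unary. Consider soft or hard rules

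$$r(c_1,\dots,c_d)\Rightarrow\varphi(c_1,\dots,c_d),$$

where the *guard* $r$ is an evidence predicate and $\varphi$ is a Boolean combination of query atoms. One-variable rules may also omit the guard.

Such an MLN gives a template. A label is a truth vector of the query predicates that the unguarded hard rules allow. A violated grounding contributes $e^{-w}$ for a rule of weight $w$, and $0$ for a hard rule. One-variable rules and partial observations of a label produce the local weights.

A nonnegatively weighted counting constraint satisfaction problem is the case $\Lambda=\{1\}$, with unary constraints given a dummy second argument.

## 3 Challenges for Exact Inference

Even when all potentials are binary, summing out one entity can create an interaction among three of its neighbors. We isolate the templates in which no such interaction ever appears.

**Definition 1 (Pairwise-closed template).** A template is *pairwise-closed* if, in every feasible knowledge base, the joint posterior of every set of entities is a product of nonnegative functions of at most two labels each.

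**Gadgets.** A *gadget* is a knowledge base in which some entities, called terminals, carry no local weight. Its *gadget function* maps labels of the terminals to the total weight of their extensions. Gadget functions are closed under products, under fixing an argument, and under summing an argument against a local weight.

A nonnegative matrix is *block-rank-one* if any two rows are proportional or have disjoint supports. Equivalently, it consists of positive rank-one blocks on disjoint sets of rows and columns. Consider two conditions on a template.

- **(B) Balance** [8, 14]. Every gadget function is block-rank-one for every division of its terminals into row and column indices.
- **(M) Majority.** Some operation $m:D^3\to D$ satisfies $m(a,a,b)=m(a,b,a)=m(b,a,a)=a$ and, applied coordinatewise, preserves the support of every potential and local weight.

**Theorem 1.** *A template is pairwise-closed if and only if it satisfies (B) and (M). This is decidable when the potentials and local weights are rational.*

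All proofs are in Appendix A.

## 4 Graph Neural Networks for Inference

We measure expressiveness by the bijective pebble game [17]. Two factor graphs are given, together with $k+1$ pairs of pebbles. In each round, Spoiler picks up a pair and Duplicator names a bijection between the node sets. Spoiler then places the pair on a node and its image. Spoiler wins if the sizes differ or the pebbles fail to define a partial isomorphism.

**Definition 2 (Indistinguishability).** Two knowledge bases are *indistinguishable at order $k$* if Duplicator can play forever. Two entities are indistinguishable at order $k$ if she can do so starting with a pair of pebbles on them. Order $k$ *determines* a quantity if that quantity agrees on indistinguishable inputs.

This is the equivalence computed by $k$-dimensional WL [9, 17]. A GNN has order $k$ if its outputs respect it. Order one is color refinement with color counts, which bounds the GNN component of [27]. Order two is attained by the networks of [21] and corresponds to the following procedure.

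> **Algorithm 1: Pair refinement.** Let $\chi^0(u,v)$ record the types of nodes $u,v$, the edges between them, and whether $u=v$. Until the coloring stabilizes, set
> $$\chi^{t+1}(u,v)=\Big(\chi^t(u,v),\ \{\!\{(\chi^t(u,z),\chi^t(z,v)):z\text{ a node}\}\!\}\Big).$$
> The color of a node $u$ is the color of $(u,u)$.

These notions concern the information available to a network. They place no restriction on its width or decoder, and they say nothing about training.

## 5 Is Some Order Expressive Enough?

### 5.1 Order one determines the partition function only without interactions

**Proposition 2.** *Order one determines the partition function of a template if and only if every potential is a product of unary functions.*

### 5.2 Order two is expressive enough for pairwise-closed templates

**Theorem 3.** *For a pairwise-closed template, order two determines the partition function. It also determines the posterior of every entity in every feasible knowledge base.*

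The order depends on neither the number of labels nor the arities of the potentials.

### 5.3 No sublinear order is expressive enough for other templates

**Theorem 4.** *For every template that is not pairwise-closed, there is a constant $C$ such that the following exist for every $k\ge1$.*

1. *Two knowledge bases without observed labels that are indistinguishable at order $k$ and have different partition functions.*
2. *A feasible knowledge base, possibly with observed labels, containing two entities that are indistinguishable at order $k$ and have different posteriors.*

*Each has at most $Ck$ nodes and no repeated facts.*

At a fixed order, the discrepancy can be amplified.

**Corollary 5.** *Fix $k\ge1$.*

1. *If the template is not pairwise-closed, there is $\gamma>0$ with the following property. For infinitely many $n$, some feasible knowledge base with $n$ nodes has entities $c,c'$, indistinguishable at order $k$, and a label $a$ such that $\mu_c(a)>e^{\gamma n}\mu_{c'}(a)$.*
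2. *Consider $\mathtt{Friend}(c,c')\wedge\mathtt{Smoke}(c)\Rightarrow\mathtt{Smoke}(c')$ with any finite nonzero weight, where $\mathtt{Friend}$ is fully observed. For every $\varepsilon>0$, some knowledge base has two entities, indistinguishable at order $k$, whose posterior probabilities of smoking are below $\varepsilon$ and above $1-\varepsilon$.*

## 6 An Exact Variational Objective

Theorem 3 comes from a replacement for the mean field objective. It still uses one distribution per node, but it is concave and, for pairwise-closed templates, exact.

Fix a feasible knowledge base for such a template. The *value* $X_u$ of a node is its label if $u$ is an entity, and the tuple of its arguments' labels if $u$ is a fact. Write $w_u$ for its local weight or potential, $\mu_u$ for the law of $X_u$, and $D_u$ for the support of $\mu_u$.

Let $R_{uv}$ be the support of $(X_u,X_v)$. We will see that it is a union of *blocks* $I\times J$, whose sides partition $D_u$ and $D_v$. Call the partition of $D_u$ by these sides $\theta_{uv}$.

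Order the nodes uniformly at random. Let $\theta_u$ be the common refinement of the $\theta_{uv}$ over all $v$ preceding $u$. If $u$ comes first, $\theta_u$ has one class. For a distribution $\nu$ and a partition $\theta$, write $\nu(a\mid\theta)$ for the probability of $a$ conditional on its class.

A family of distributions $\nu_u$ on $D_u$ is *consistent* if $\nu_u(I)=\nu_v(J)$ for every block $I\times J$ of every $R_{uv}$. Define

$$\Phi(\nu)=\sum_u\sum_{a\in D_u}\nu_u(a)\Big[\log w_u(a)-\mathbb E\log\nu_u(a\mid\theta_u)\Big].$$

The expectation is over the ordering, and terms with $\nu_u(a)=0$ vanish. Since conditional entropy is concave, so is $\Phi$.

**Theorem 6.** *For a pairwise-closed template and a feasible knowledge base, the maximum of $\Phi$ over consistent families is $\log Z$. The unique maximizer is $(\mu_u)_u$.*

## 7 Examples

The table uses one Boolean query predicate $\mathtt S$.

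| Rule | (B) | (M) | Order needed for $Z$ |
|---|---|---|---|
| $r(c,c')\Rightarrow\mathtt S(c)$, any weight | yes | yes | 1 |
| $r(c,c')\Rightarrow(\mathtt S(c)\Leftrightarrow\mathtt S(c'))$, hard, any positive prior | yes | yes | 2 |
| $r(c,c')\wedge\mathtt S(c)\Rightarrow\mathtt S(c')$, hard or of nonzero weight | no | yes | $\Theta(n)$ |
| $r(c,c',c'')\Rightarrow\mathtt S(c)\oplus\mathtt S(c')\oplus\mathtt S(c'')$, hard, uniform prior | yes | no | $\Theta(n)$ |

- In the second row, posteriors can also need order two. With prior odds 2, entities on directed cycles of lengths three and four have posterior odds 8 and 16. Color refinement does not separate them.
- In the third row, order two decides feasibility (Lemma 7), yet inference needs linear order.
- In the fourth row, Gaussian elimination gives polynomial-time inference, yet linear order is still needed.

A strictly positive block-rank-one matrix has rank one. Hence, if all potentials are strictly positive, either each is a product of unary functions or linear order is necessary.

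## 8 Conclusion

For exact inference in finite templates, the WL hierarchy collapses: either order two suffices or linear order is necessary. The dividing line is whether all marginals stay pairwise. Latent relations, unguarded multi-variable rules and signed weights are not covered. Neither is a general classification of inference with small additive error.

# Appendix

## A Proof of Theorems

Section A.1 proves the positive results from (B) and (M). Section A.2 shows that these conditions are necessary for pairwise closure. Section A.3 turns their failure into the lower bound.

For a tuple $x$, write $\lambda_0(x)=\prod_i\lambda_0(x_i)$. The corresponding diagonal matrix, of whichever size is needed, is $\Delta$.

### A.1 Consequences of balance and majority

Let $R^0_{uv}$ contain the pairs $(a,b)$ with $w_u(a),w_v(b)>0$ that agree along all edges between $u$ and $v$, and that satisfy $a=b$ if $u=v$. Define

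$$R^{t+1}_{uv}=\{(a,b)\in R^t_{uv}:\ \forall z\ \exists y\ \ (a,y)\in R^t_{uz},\ (y,b)\in R^t_{zv}\}.$$

By induction, $R^t_{uv}$ is a function of $\chi^t(u,v)$. Call values *compatible* if they lie in the limiting relation $R^\infty_{uv}$. The next lemma is the classical consistency property of majority operations [18].

**Lemma 7.** *Assume (M). Any pairwise compatible assignment to a nonempty set of nodes, including compatibility of each value with itself, extends to a labeling of positive weight. Thus $R^\infty_{uv}=R_{uv}$ in a feasible knowledge base, and all $R^\infty_{uv}$ are empty in an infeasible one.*

*Proof.* Values taken from a labeling of positive weight are never deleted. The operation $m$ preserves each $R^0_{uv}$, and hence each $R^t_{uv}$.

We show that compatible values $x_1,\dots,x_j$ at nodes $u_1,\dots,u_j$ extend to any node $v$. For $j\le2$, this is the stability of $R^\infty$.

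For $j\ge3$, induction gives values $y_1,y_2,y_3$ at $v$ such that $y_i$ is compatible with every $x_l$ for $l\ne i$. By stability, $y_i$ is also compatible with some value at $u_i$. At each $u_l$, at least two of these three partners equal $x_l$. Therefore $m(y_1,y_2,y_3)$ is compatible with every $x_l$, and by stability with itself.

Repeating this assigns compatible values to all nodes, which is a labeling of positive weight. ∎

For the rest of A.1, assume (B) and (M).

**Lemma 8.** *In a feasible knowledge base, the joint probability matrix of the values of any two sets of nodes is block-rank-one. For distinct nodes $u_1,\dots,u_j$ and jointly possible values $x_1,\dots,x_j$,*

$$\mu(x_1,\dots,x_j)=\prod_{i=1}^j\mu_{u_i}(x_i\mid\theta_i),\tag{1}$$

*where $\theta_i$ is the common refinement of the $\theta_{u_iu_l}$ with $l<i$.*

*Proof.* The two sets of nodes involve two sets of entities. Their joint matrix is block diagonal according to the labels of the shared entities. Each diagonal part is a submatrix of a gadget matrix, with rows and columns scaled by local weights. By (B), it is block-rank-one.

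Consequently, the law of $X_{u_i}$ given $x_1,\dots,x_{i-1}$ is $\mu_{u_i}$ conditioned on the set of values that remain possible. By Lemma 7, this set is

$$\{a\in D_{u_i}:(a,x_l)\in R_{u_iu_l}\text{ for all }l<i\}.$$

It is the $\theta_i$-class of $x_i$. The chain rule gives (1). ∎

The posterior of any set of entities is therefore the product of the unary factors in (1) and the indicators of the relations $R_{uv}$. So **(B) and (M) imply pairwise closure**.

**Proof of Theorem 6.** Let $L_u\subseteq L^2(\mu)$ be the space of functions of $X_u$. Let $E_u$ be the orthogonal projection onto it, that is, conditional expectation.

For $h\in L_v$, Lemma 8 shows that $E_uh$ depends only on the block of $R_{uv}$ containing $(X_u,X_v)$. Hence $E_uL_v\subseteq L_v$, so $E_u$ and $E_v$ commute. It also follows that $L_u\cap L_v$ consists of the functions of the block.

Decompose $L^2(\mu)$ into joint eigenspaces $V_S$, where $E_u$ acts on $V_S$ as the identity if $u\in S$ and as zero otherwise. Then $L_u=\bigoplus_{S\ni u}V_S$.

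Let $\nu$ be consistent. Expectation under $\nu_u$ is a linear functional on $L_u$. For $u,v\in S$, the two functionals agree on $V_S\subseteq L_u\cap L_v$, by consistency. They therefore have a common linear extension $\ell$ to $L^2(\mu)$, and $\ell(1)=1$. We do not need $\ell$ to be positive.

Apply (1) to all nodes, take logarithms, and average over orderings. This gives the identity

$$\sum_u\log w_u(X_u)=\log Z+\sum_u\mathbb E\log\mu_u(X_u\mid\theta_u)$$

in $L^2(\mu)$. Applying $\ell$ yields

$$\Phi(\nu)=\log Z-\sum_u\mathbb E\sum_a\nu_u(a)\log\frac{\nu_u(a\mid\theta_u)}{\mu_u(a\mid\theta_u)}.$$

Each innermost sum is a conditional relative entropy, so it is nonnegative. With positive probability $u$ comes first, and then the sum is $\mathrm{KL}(\nu_u\|\mu_u)$. Thus $\Phi(\nu)\le\log Z$, with equality exactly when $\nu_u=\mu_u$ for all $u$. That family is consistent. ∎

**Proof of Theorem 3.** By Lemma 7, the stable pair colors determine feasibility and all the relations $R_{uv}$. Assume feasibility. The color of $u$ determines $w_u$, $D_u$ and the multiset $\{\!\{\theta_{uv}:v\ne u\}\!\}$. It therefore determines the law of $\theta_u$ and the summand of $\Phi$ belonging to $u$.

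Let $\bar\mu_u$ be the average of $\mu_{u'}$ over the nodes $u'$ with the color of $u$. By stability, the pairs having the color of $(u,v)$ form a biregular relation between two node color classes. For a block $I\times J$ of $R_{uv}$, each such pair $(u',v')$ satisfies $\mu_{u'}(I)=\mu_{v'}(J)$. Averaging over these pairs shows that $\bar\mu$ is consistent.

Concavity gives $\Phi(\bar\mu)\ge\Phi(\mu)$, so $\bar\mu=\mu$ by Theorem 6. We may therefore maximize $\Phi$ over families that are constant on color classes. This restricted problem depends only on the colors and their multiplicities. Its value is $\log Z$, and its unique solution lists the posteriors. ∎

### A.2 The two obstructions

**Lemma 9.** *If (B) fails, there are $s\ge1$, disjoint nonempty sets $\Omega_0,\Omega_1\subseteq D^s$, and a gadget function $g$ on $(D^s)^3$ with the following properties.*

1. *There are a positive function $\kappa$ and positive numbers $g_0,\dots,g_3$ with $g_0g_2^3\ne g_1^3g_3$ such that*
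$$g(x,y,z)=\kappa(x)\kappa(y)\kappa(z)\,g_{i+j+l}\qquad(x\in\Omega_i,\ y\in\Omega_j,\ z\in\Omega_l).$$
2. *The indicator $\eta$ of $(\Omega_0\times\Omega_1)\cup(\Omega_1\times\Omega_0)$ is a linear combination of functions $h(x)h(x')$, where each $h$ is a gadget function on $D^s$.*

*Proof.* Let $G$ be a gadget matrix, with rows indexed by $D^s$, having two nonproportional rows whose supports overlap. Put $Q_0=G\Delta G^{\mathsf T}$. The two rows lie in one connected component $\Omega$ of the support graph of $Q_0$. On $\Omega$, the Gram matrix $Q_0$ has positive diagonal and rank at least two.

For large $t$, the symmetric gadget function $Q=Q_0(\Delta Q_0)^t$ is positive on $\Omega\times\Omega$ and zero between $\Omega$ and its complement. Its rank on $\Omega$ is still at least two, because all positive powers of the symmetric matrix $\Delta^{1/2}Q_0\Delta^{1/2}$ have the same rank there.

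For $x\in\Omega$, let $p(x)$ be the vector $(\log Q(a,x))_{a\in\Omega}$ modulo constant vectors. It takes at least two values. Choose a linear functional that is injective on $p(\Omega)$, and let $p(\alpha)$ and $p(\beta)$ attain its two largest values. Set $\Omega_0=p^{-1}(p(\alpha))$ and $\Omega_1=p^{-1}(p(\beta))$.

For $x,x'\in\Omega$, this choice ensures that $\eta(x,x')=1$ exactly when $p(x)+p(x')=p(\alpha)+p(\beta)$. Hence $\eta$ is a function of the vector

$$\big(Q(a,x)Q(a,x')\big)_{a\in\Omega},$$

which is zero exactly when $x$ or $x'$ lies outside $\Omega$. The vector takes finitely many values, so $\eta$ is a polynomial in its coordinates. Every monomial has the form $h(x)h(x')$. This proves property 2.

For integers $i,j\ge0$, consider the gadget function

$$g(x,y,z)=\sum_b\lambda_0(b)\,Q(\alpha,b)^iQ(\beta,b)^j\,Q(x,b)Q(y,b)Q(z,b).$$

Rows of $Q$ indexed by $\Omega_0$ are positive multiples of row $\alpha$, and those indexed by $\Omega_1$ are positive multiples of row $\beta$. So $g$ has the form in property 1, with

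$$g_l=\sum_{b\in\Omega}\lambda_0(b)\,Q(\alpha,b)^{i+3-l}Q(\beta,b)^{j+l}.$$

Suppose that $g_0g_2^3=g_1^3g_3$ for all $i,j\ge0$. The difference of the two sides is a finite combination of functions $\sigma^i\tau^j$ with $\sigma,\tau>0$. Distinct such functions are linearly independent on $\mathbb N^2$, so the equality holds for all integers $i,j$.

Take $i=-3-j$ and put $\phi(j)=\sum_{b\in\Omega}\lambda_0(b)\,(Q(\beta,b)/Q(\alpha,b))^j$. The equality now says that

$$\phi(j)\phi(j+2)/\phi(j+1)^2$$

is independent of $j$. Since rows $\alpha$ and $\beta$ are not proportional, this ratio exceeds 1 by Cauchy–Schwarz. But it tends to 1 as $j\to\infty$, a contradiction. Some $i,j\ge0$ therefore give property 1. ∎

**Lemma 10.** *If (M) fails, the template is not pairwise-closed. If in addition (B) holds, there are a set $Y\subseteq D$, a surjection $y\mapsto[y]$ from $Y$ onto a nontrivial abelian group $A$, and a gadget function with support*

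$$\mathrm{Add}=\{(y_1,y_2,y_3)\in Y^3:[y_1]+[y_2]=[y_3]\}.$$

*Proof.* We begin with the standard indicator construction [2, 18]. Take one entity for each triple in $D^3$. Give it a local weight whose support is the smallest one containing its three entries. Include a fact whenever its potential is positive on each of the three coordinate projections of its arguments. The labelings of positive weight are exactly the ternary operations that preserve all supports. They include the three projections.

On the triples with a repeated entry, assign the majority entry. On any two of these entities, this assignment agrees with some projection. If (M) fails, the whole assignment has probability zero. A product of functions of at most two labels cannot behave this way, which proves the first claim.

Call a relation *definable* if it is the support of a gadget function. Definable relations are closed under conjunction, existential quantification and fixing arguments. By (B), they are *rectangular*: for any division of the coordinates, containing $(x,y)$, $(x,y')$ and $(x',y)$ implies containing $(x',y')$.

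Choose a minimal set of entities on which the majority assignment does not extend. It has at least three members. Make them terminals and fix all but three to their assigned labels. We obtain a definable $R\subseteq D^3$ with

$$(a,b,c)\notin R,\qquad (a',b,c),\ (a,b',c),\ (a,b,c')\in R.\tag{2}$$

Take $R$ minimal among definable relations satisfying (2), and let $Y_1,Y_2,Y_3$ be its coordinate projections.

Conjoining $R(x,y,z)$ with $\exists z'R(x,b,z')$ or with $\exists z'R(a,y,z')$ preserves (2). By minimality, the projection of $R$ onto its first two coordinates contains $Y_1\times\{b\}$ and $\{a\}\times Y_2$. By rectangularity, it equals $Y_1\times Y_2$. The same holds for the other two pairs of coordinates.

In each $Y_i$, identify elements having the same slice of $R$. Distinct slices are disjoint, by rectangularity. Thus classes in any two coordinates determine a unique class in the third, and $R$ induces a Latin square. Its order is at least two, since $a$ and $a'$ have different slices.

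Fix $(x_0,y_0,z_0)\in R$, put $Y=Y_3$, and define

$$\mathrm{Add}(z_1,z_2,z_3)\iff\exists x,y\ \ R(x,y_0,z_1)\wedge R(x_0,y,z_2)\wedge R(x,y,z_3).$$

On the classes of $Y$, this is the graph of a Latin square operation $+$ with identity $0=[z_0]$.

The quadruples whose classes satisfy

$$(p+q)+(r+s)=(p+r)+(q+s)$$

form a definable relation. It contains every quadruple with at most one nonzero class. Applying rectangularity one coordinate at a time shows that it contains all quadruples. Setting $p=s=0$ gives commutativity, and setting $r=0$ gives associativity. The classes therefore form an abelian group. ∎

**Proof of Theorem 1.** Sufficiency was shown in A.1, and Lemma 10 shows that (M) is necessary.

Suppose that (B) fails. Give the terminals of the gadget in Lemma 9 the weight $\lambda_0$. Choose one representative of each of $\Omega_0$ and $\Omega_1$, and restrict the posterior to the resulting $2\times2\times2$ table. If the posterior were pairwise, the products of the four even entries and of the four odd entries would agree, because each pair of coordinate values occurs once on each side. This is Bartlett's identity [3]. It contradicts $g_0g_2^3\ne g_1^3g_3$, so (B) is necessary.

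*Decidability.* Condition (M) is a finite search. For (B), we pass to a power of the template, as in [8, 14]. An observed entity acts as a terminal with a fixed label, so it suffices to consider gadgets without observed entities. Balance says that every gadget matrix satisfies

$$g(x,y)\,g(x',y)\,g(x,y)\,g(x',y')=g(x,y)\,g(x',y)\,g(x,y')\,g(x',y).\tag{3}$$

Replace every potential and local weight by its fourth tensor power, on the label set $E=D^4$. Each gadget function is then replaced by its fourth tensor power.

For tuples $a,b$ over $E$ of equal length, call $\{(a_i,b_i)\}$ their *pair set*. Unused terminals can be added freely. So (3) holds universally exactly when all gadget functions over $E$ agree on tuples whose pair set is

$$P=\{((x,x',x,x'),(x,x',x,x'))\}\cup\{((y,y,y,y'),(y,y,y',y))\},$$

where $x,x',y,y'$ range over $D$.

Let $\mathcal G_0$ consist of the functions of gadgets with only terminals. Let $\mathcal G_{t+1}$ consist of products of members of $\mathcal G_t$ and of functions $\sum_e\lambda(e)g(\cdot,e)$ with $g\in\mathcal G_t$ and $\lambda$ a local weight. These sets exhaust the gadget functions. Write $a\sim_tb$ if all members of $\mathcal G_t$ agree on $a$ and $b$.

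In each arity, $\mathcal G_t$ contains 1 and is closed under products. It therefore spans all functions constant on $\sim_t$-classes. Hence $a\sim_{t+1}b$ exactly when $a\sim_tb$ and

$$\sum_{e:\,(a,e)\in T}\lambda(e)=\sum_{e:\,(b,e)\in T}\lambda(e)$$

for every local weight $\lambda$ and every $\sim_t$-class $T$.

By induction, whether $a\sim_tb$ depends only on the pair set. We obtain a decreasing sequence of families of subsets of $E^2$, each computed from its predecessor by the same rule. It stabilizes after finitely many steps, and (B) holds exactly when $P$ survives. ∎

### A.3 Proof of Theorem 4

By Theorem 1, either (B) fails, or (B) holds and (M) fails. In the first case, take $A=\mathbb Z_2$, with $s$ and $g$ from Lemma 9. In the second, take $A$ from Lemma 10, $s=1$, and a gadget $g$ with support $[y_1]+[y_2]+[y_3]=0$, built from two copies of $\mathrm{Add}$. All constants below depend only on the template.

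**Step 1: Construction.** Cubic bipartite Ramanujan graphs exist on $6\cdot2^j$ vertices for every $j\ge0$ [20]. Their edge expansion is at least $(3-2\sqrt2)/2$. We can thus choose a connected cubic bipartite graph $H$ with $O(k)$ vertices in which deleting any $3k+6$ edges leaves a component with more than half the vertices. Call this the *large component*.

Fix a vertex $v_0$. Choose $v_1$ in the large component left after deleting the edges at $v_0$.

Given charges $t_v\in A$, build a knowledge base from the following parts.

- There is one observed entity for each label, called an *anchor*. Every observed entity inside a gadget is identified with the corresponding anchor.
- The *piece* of an edge $e$ contains *ports* $X_{e,i}$ for $i\in A$. Each port is a tuple of $s$ entities with weight $\lambda_0$. The piece also contains a gadget on these ports, chosen in Step 2. Every shift $i\mapsto i+a$ will extend to an automorphism of this gadget that fixes the anchors. For $a=0$ we use the identity.
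- The *piece* of a vertex $v$, with incident edges $e_1,e_2,e_3$ in a fixed order, contains a copy of $g$ on $(X_{e_1,i},X_{e_2,j},X_{e_3,l})$ whenever $i+j+l=t_v$. The ports are not counted in this piece.

Let $\mathcal K^0$ have all charges zero. Let $\mathcal K^1$ have a single nonzero charge, at $v_1$.

**Step 2: The partition functions differ.** In the second case, the edge gadget imposes $[X_{e,i+a}]=[X_{e,i}]+a$ for all $i$ and all $a\ne0$, using $\mathrm{Add}$ and the anchors. Its solutions have $[X_{e,i}]=\xi_e+i$ for some $\xi_e\in A$. The piece at $v$ then requires $\sum_{e\ni v}\xi_e=-t_v$. This system is solvable for $\mathcal K^0$. Summing its equations over each side of $H$ shows that it is unsolvable for $\mathcal K^1$. So $Z(\mathcal K^0)>0=Z(\mathcal K^1)$.

In the first case, temporarily put the function $\eta$ on every edge. It forces $X_{e,i}\in\Omega_{i+\xi_e}$ for some $\xi_e\in\mathbb Z_2$. Each port occurs in four copies of $g$. Summing within $\Omega_0$ and $\Omega_1$ therefore contributes the positive factor

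$$c=\prod_{i=0,1}\ \sum_{x\in\Omega_i}\lambda_0(x)\kappa(x)^4$$

per edge. The piece at $v$ contributes $g_0g_2^3$ if $t_v+\sum_{e\ni v}\xi_e$ is even, and $g_1^3g_3$ otherwise. Write these two numbers as $p+d$ and $p-d$, so that $d\ne0$. The total is

$$c^{|E(H)|}\sum_\xi\prod_v\Big(p+(-1)^{t_v+\sum_{e\ni v}\xi_e}\,d\Big)=(2c)^{|E(H)|}\Big(p^{|V(H)|}+(-1)^{\sum_vt_v}\,d^{|V(H)|}\Big).$$

Indeed, on expanding the product, a term survives the sum over $\xi$ only if the set of vertices contributing $d$ has no boundary edge. Since $H$ is connected, that set is empty or all of $V(H)$.

The totals for $\mathcal K^0$ and $\mathcal K^1$ differ, and their difference is multilinear in the edge functions. By property 2 of Lemma 9, we can replace each $\eta$ by a gadget $h_e(X_{e,0})h_e(X_{e,1})$ from a fixed finite list while keeping the difference nonzero. These gadgets have the required symmetry.

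**Step 3: Removing repeated facts.** We use interpolation by stretching, in the manner of [13]. View a potential as a matrix $F$ whose rows are indexed by its first argument, and put $N=F\Delta F^{\mathsf T}\Delta$. This matrix is similar to a positive semidefinite one. Its eigenvectors with positive eigenvalues span the column space of $F$. Hence

$$N^jF=\sum_l\gamma_l^{\,j}F_l\qquad(j\ge0)$$

for fixed matrices $F_l$ and numbers $\gamma_l>0$.

The function $N^jF$ is realized by replacing a fact $r(p_0,\bar c)$ with the chain

$$r(p_0,\bar z_1),\ r(p_1,\bar z_1),\ \dots,\ r(p_{j-1},\bar z_j),\ r(p_j,\bar z_j),\ r(p_j,\bar c),$$

whose new entities have weight $\lambda_0$. For $j\ge1$, these facts are distinct, and each contains a new entity.

Replace all facts of one piece by such chains, using the same $j$ in both knowledge bases. Then $Z(\mathcal K^0)-Z(\mathcal K^1)$ is a sum of at most $L=O(1)$ exponentials in $j$ with distinct positive bases. It is nonzero at $j=0$. By the Vandermonde determinant, it is nonzero for some $1\le j\le L$.

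Do this for each piece in turn. The symmetries are preserved, the size remains $O(k)$, and no fact is repeated.

**Step 4: Duplicator's strategy.** A vector $\varphi\in A^{E(H)}$ shifts each edge piece by $\varphi_e$. It also maps the piece of $v$ in $\mathcal K^0$ onto the piece of $v$ in $\mathcal K^1$, provided that $\sum_{e\ni v}\varphi_e$ equals the charge of $v$ in $\mathcal K^1$.

Say that $\varphi$ has its *defect at $w$* if this condition holds for every $v\ne w$. It is then an isomorphism outside the piece of $w$, fixing the anchors. The zero vector has its defect at $v_1$. Alternately adding and subtracting a suitable group element along a path moves the defect to the other end of that path.

Call an edge *frozen* if it meets $v_0$, its piece is pebbled, or it meets a vertex whose piece is pebbled. At most $3k+6$ edges are frozen. Duplicator maintains a vector $\varphi$ that

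- vanishes on the edges at $v_0$;
- matches the pebbled nodes;
- has its defect in the large component left by deleting the frozen edges.

A vertex whose piece is pebbled is isolated by this deletion, so it is not the defect. The pebbles therefore define a partial isomorphism.

After Spoiler picks up a pair, Duplicator defines her bijection piece by piece. For a piece $P$, she chooses a vertex in the large component that would remain if $P$ were also pebbled. This vertex lies in the current large component, so she can move the defect there without changing $\varphi$ on currently frozen edges. She maps $P$ by the resulting vector $\varphi_P$, and she fixes the anchors. If Spoiler plays in $P$, she adopts $\varphi_P$, and the invariant holds.

Thus $\mathcal K^0$ and $\mathcal K^1$ are indistinguishable at order $k$. Every map used fixes the anchors and all entities in the ports at $v_0$. The strategy therefore still works after observing these entities identically on both sides, or gluing along them.

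**Step 5: Proof of part 1.** Treat the anchors as terminals, and let $z_0,z_1$ be the resulting gadget functions. By Steps 2 and 3, they differ. Form $\mathcal K^{ij}$ by gluing copies of $\mathcal K^i$ and $\mathcal K^j$ along the anchors, which now receive the weight $\lambda_0$. Then

$$Z(\mathcal K^{00})-2Z(\mathcal K^{01})+Z(\mathcal K^{11})=\sum_x\lambda_0(x)\big(z_0(x)-z_1(x)\big)^2>0.$$

So $Z(\mathcal K^{01})$ differs from $Z(\mathcal K^{00})$ or from $Z(\mathcal K^{11})$. Either pair is indistinguishable at order $k$: Duplicator uses Step 4 on one copy and the identity on the other. No observed labels remain.

**Step 6: Proof of part 2.** Keep the anchors observed, and delete the piece of $v_0$ from $\mathcal K^0$ and $\mathcal K^1$. The resulting knowledge bases are isomorphic, since the defect can be moved to $v_0$.

List the entities of the ports at $v_0$ as $c_1,\dots,c_q$, in the same order on both sides. Their two unnormalized marginals have equal total mass, by the isomorphism. They are different functions, because restoring the same piece gives different partition functions. Both knowledge bases are therefore feasible, and the two joint posteriors differ.

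Take the least $j$ for which the laws of the labels of $c_1,\dots,c_j$ differ. Some labeling of $c_1,\dots,c_{j-1}$ has the same positive probability on both sides but gives different conditional laws at $c_j$. Observe that labeling on both sides, and take the disjoint union.

The two copies of $c_j$ have different posteriors. They are indistinguishable at order $k$, since Duplicator can exchange the two sides using the strategy of Step 4 and its inverse. ∎

### A.4 Proofs of Proposition 2 and Corollary 5

**Proposition 2.** If all potentials are products of unary functions, then $Z$ is a product over entities. Each factor depends only on the entity's local weight and the types of its incident facts and edges. Order one determines these.

Conversely, close the chain of Step 3 into a cycle of $j$ links, omitting its final fact and identifying $p_j$ with $p_0$. Its partition function is $\operatorname{tr}N^j$. Color refinement does not distinguish one cycle of four links from two cycles of two links. Hence $\operatorname{tr}N^4=(\operatorname{tr}N^2)^2$.

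Since $N$ is diagonalizable with nonnegative eigenvalues, this forces $\operatorname{rank}F=\operatorname{rank}N\le1$. The same argument applies to every argument position, so the potential is a product of unary functions. ∎

**Corollary 5.** Take the two knowledge bases of Step 6 after the observations and before the union, with $c_j$ as the only terminal. Their gadget functions $h_0,h_1$ are nonzero and not proportional. Scale each to have maximum 1, and choose a label $a$ with $h_0(a)\ne h_1(a)$.

On each side, glue $T$ copies at the terminal and give it the weight $\lambda_0$. The posterior of $a$ on side $i$ becomes

$$\frac{\lambda_0(a)\,h_i(a)^T}{\sum_b\lambda_0(b)\,h_i(b)^T}=\Theta\big(h_i(a)^T\big).$$

The disjoint union of the two sides has $O(kT)$ nodes. The two glued entities remain indistinguishable, since Duplicator can play in each copy separately. This proves part 1.

For the smoking rule with weight $w$, both $h_i$ are strictly positive. The two posterior log-odds are therefore finite, and their difference grows linearly in $T$. A fact $\mathtt{Friend}(b,c_j)$ with a new observed smoker $b$ adds $w$ to the log-odds. A fact $\mathtt{Friend}(c_j,b)$ with a new observed nonsmoker $b$ subtracts $w$.

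Add the same such facts on both sides until the midpoint of the two log-odds is within $|w|$ of zero. Indistinguishability is preserved. As $T\to\infty$, one posterior tends to 0 and the other to 1. ∎
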